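\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs,a4wide}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\def\bC{\mathbb C}\def\bR{\mathbb R}\def\bE{\mathbb E}\def\bP{\mathbb P}
\def\cF{\mathcal F}\def\cN{\mathcal N}\def\cR{\mathcal R}\def\cX{\mathcal X}\def\cA{\mathcal A}
\def\y{\mathbf y}\def\one{\mathbf 1}\def\eps{\varepsilon}\def\Id{\mathrm{Id}}
\def\Tcl{\Theta^{\mathrm{cl}}}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\spec}{spec}
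\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Outliers of sample covariance matrices from large fold tensor vectors with unimodular entries and fixed base dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sum of $m$ independent projections onto $k$-fold tensor products of $n$-dimensional random vectors, when $n\ge2$ is fixed, $k\to\infty$ and $m/n^k\to c\in(0,\infty)$. The base vectors have i.i.d.\ centered entries of constant modulus; for $n=2$ we exclude multiples of a random sign. We determine the limit of the spectrum as a set. Besides the Mar\v{c}enko--Pastur support, it may contain outliers, which come from nearly repeated samples and which we locate explicitly. We also find the constant $d_*\in(0,\infty]$ such that the Mar\v{c}enko--Pastur formula for the $p$th moment holds in probability when $p/k\to d<d_*$ and fails when $p/k\to d\in(d_*,\infty)$. For random signs and $n\ge3$, outliers occur for some $c$ exactly when $n\le6$; for $n=4$ and $c<4$, the largest eigenvalue has a two-point limit law. The proofs rest on a description of the spectrum that holds for all isotropic unit vectors whose marginal fourth moments beat the trivial bound by a power of the dimension.
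\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\xi$ be a centered complex random variable with $|\xi|=1$, let $\xi_1,\dots,\xi_n$ be independent copies of it, and put $\y=n^{-1/2}(\xi_1,\dots,\xi_n)$. From independent copies $\y_\alpha^{(l)}$ of $\y$ we form, in dimension $N=n^k$,
\begin{align}\label{eq-model}
Y_\alpha=\y_\alpha^{(1)}\otimes\cdots\otimes\y_\alpha^{(k)},
\qquad M=\sum_{\alpha=1}^mY_\alpha Y_\alpha^*.
\end{align}
This is the normalized matrix $\widetilde M_{n,k,m}$ of Yuan \cite{Yuan2026}, with unit weights and entries of constant modulus. We denote by $\mu_s$ the Mar\v{c}enko--Pastur law with moments
\begin{align*}
\beta_0(s)=1,\qquad \beta_p(s)=\sum_{j=1}^p\frac1p\binom p{j-1}\binom pj s^j.
\end{align*}
For $c>0$ put $\lambda_\pm=(1\pm\sqrt c)^2$. The support of $\mu_c$ is $[\lambda_-,\lambda_+]$, together with $0$ if $c<1$.

Suppose that $m/N\to c$. For $k=1$, the convergence of the extreme eigenvalues to $\lambda_\pm$ is classical \cite{YBK,BY}. Ambainis, Harrow and Hastings \cite{AHH} introduced the tensor model in quantum information theory, and obtained the limit $\lambda_+$ for fixed $k$ with Gaussian or spherical base vectors. Growing $k$ was treated by Lytova \cite{Lytova}, by Collins, Yao and Yuan \cite{CYY}, and by Yuan \cite{Yuan2024}, always with $n\to\infty$. The paper \cite{Yuan2026} gives an asymptotic formula for each fixed moment, for any growth of $k$ relative to $n$. The formula involves the entries only through their modulus, and for \eqref{eq-model} it reads
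\begin{align}\label{eq-formula}
\frac1N\Tr M^p=\beta_p(m/N)\,(1+o(1)).
\end{align}
The same paper shows that the largest eigenvalue diverges when $k/n\to\infty$ and the modulus is not constant.

The regime of many subsystems of fixed dimension $n$ is described as the ideal one in \cite{Yuan2026}, and is posed as an open question in \cite{Yuan2024}. We determine how far \eqref{eq-formula} extends in this regime. It holds for all $p=o(k)$, but it can fail when $p$ is proportional to $k$, and it cannot in general be strengthened to convergence of the spectrum. Both failures depend on the phase of $\xi$, which the moment formula does not see.

\begin{assumption}\label{A1}
The integer $n\ge2$ and the law of $\xi$ are fixed, with $\bE\xi=0$ and $|\xi|=1$. If $n=2$, then $|\bE\xi^2|<1$.
\end{assumption}

\begin{assumption}\label{A2}
$k\to\infty$ and $m/n^k\to c\in(0,\infty)$.
\end{assumption}

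The case excluded for $n=2$ is that of a multiple of a random sign. There \eqref{eq-formula} fails already for $p=4$; see Section \ref{sec:two}.

Call a tuple of vectors \emph{parallel} if its members span one complex line. Let $q_r$ be the probability that $r$ independent copies of $\y$ are parallel, and set
\begin{align*}
\gamma_r=n^rq_r,\qquad r_*=\max\{r\ge1:\gamma_r\ge1\}.
\end{align*}
We have $\gamma_1=n$, and $\gamma_r$ decreases at least geometrically by Lemma \ref{lem-fourth}. Let $\Theta^\circ$ consist of the integers $0,1,\dots,r_*-1$ and of all eigenvalues of all entrywise products
\begin{align}\label{eq-products}
A_1\circ\cdots\circ A_j,\qquad j\ge1.
\end{align}
Here $2\le r\le r_*$, and each $A_i$ is the Gram matrix of a non-parallel $r$-tuple from the support of $\y$. Let $Z_k$ be the number of $r_*$-element subsets of $[m]=\{1,\dots,m\}$ whose vectors $Y_\alpha$ are parallel. Put $\Theta_k=\Theta^\circ$ if $Z_k=0$, and $\Theta_k=\Theta^\circ\cup\{r_*\}$ otherwise. Finally, for $\Theta\subset[0,\infty)$ define
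\begin{gather*}
\phi(\theta)=\theta+\frac{c\theta}{\theta-1},\qquad
\bar\phi(\theta)=\phi\big(\max\{\theta,1+\sqrt c\}\big),\\
\Sigma(\Theta)=\supp\mu_c\cup\{\phi(\theta):\theta\in\Theta,\ |\theta-1|>\sqrt c\}.
\end{gather*}
Note that $\phi(1\pm\sqrt c)=\lambda_\pm$. We write $\dist_H$ for the Hausdorff distance. Our first result describes the whole spectrum.

\begin{maintheorem}\label{Thm-spectrum}
Under Assumptions \ref{A1} and \ref{A2},
\begin{align*}
\dist_H\big(\spec M,\Sigma(\Theta_k)\big)\longrightarrow0\qquad\text{in probability}.
\end{align*}
If $\gamma_{r_*}>1$, then $\bP(Z_k=0)\to0$, and $\lambda_{\max}(M)\to\bar\phi(r_*)$ in probability. If $\gamma_{r_*}=1$, then $\bP(Z_k=0)\to\exp(-c^{r_*}/r_*!)$.
\end{maintheorem}

The second result gives the order at which the moment formula breaks down. With $\min\varnothing=\infty$, put
\begin{align*}
d_*=\min\left\{\frac{\log(n/\gamma_r)}{\log(\phi(r)/\lambda_+)}:\ r\text{ an integer},\ 1+\sqrt c<r\le r_*\right\}\in(0,\infty].
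\end{align*}

\begin{maintheorem}\label{Thm-moment}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $p=p(k)$ be positive integers with $p/k\to d\in[0,\infty)$. Put $W_k=N^{-1}\Tr M^p/\beta_p(m/N)$.
\begin{enumerate}[(1)]
\item If $d<d_*$, then $W_k\to1$ in probability.
\item If $d>d_*$, then $\liminf_k\bP(W_k>e^{\eta k})>0$ for some $\eta>0$.
\item If $\gamma_{r_*}>1$, then for every $d$,
\begin{align*}
\frac1k\log\Tr M^p\longrightarrow\max_{1\le r\le r_*}\big\{\log\gamma_r+d\log\bar\phi(r)\big\}\qquad\text{in probability}.
\end{align*}
\end{enumerate}
\end{maintheorem}

A random sign and a uniform phase both satisfy the distributional assumptions of the moment formula in \cite{Yuan2026}, and give the same formula there. For a uniform phase $r_*=1$, so there are no outliers. Random signs behave differently.

\begin{corollary}\label{cor-signs}
Let $\xi$ be uniform on $\{-1,1\}$, let $n\ge3$ be fixed, and let Assumption \ref{A2} hold. Then $\lambda_{\max}(M)$ has the following limit in distribution.
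\begin{center}\upshape
\begin{tabular}{lll}
\toprule
$n$ & range of $c$ & limit\\
\midrule
$3$ & $c<9$ & $4+4c/3$\\
$4$ & $c<4$ & $3+3c/2$ with probability $1-e^{-c^3/6}$, otherwise $\bar\phi\big((3+\sqrt3)/2\big)$\\
$5,6$ & $c<1$ & $2+2c$\\
\bottomrule
\end{tabular}
\end{center}
In all other cases the limit is $\lambda_+$. For $n=3$ and $c=1$, we have $d_*=3$.
\end{corollary}

Both theorems rest on a result that needs no tensor structure.

\begin{maintheorem}\label{Thm-general}
Fix $\delta\in(0,1]$. For $N\to\infty$, let $Y$ be a random unit vector in $\bC^N$ with
\begin{align}\label{eq-H}
\bE[YY^*]=\frac1N\Id,\qquad \sup_{\|u\|=1}\bE|u^*Y|^4\le N^{-1-\delta}.
\end{align}
Let $Y_1,\dots,Y_m$ be independent copies of $Y$, where $m/N\to c\in(0,\infty)$, and let $M=\sum_\alpha Y_\alpha Y_\alpha^*$. Join $\alpha\ne\alpha'$ by an edge if $|Y_\alpha^*Y_{\alpha'}|>N^{-\delta/8}$. Let $\Tcl$ be the set of all eigenvalues of the Gram matrices of the connected components. Then for all $\rho,D>0$ and all large $N$,
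\begin{align*}
\bP\big(\dist_H(\spec M,\Sigma(\Tcl))>\rho\big)\le N^{-D}.
\end{align*}
\end{maintheorem}

\begin{remark}
For $\delta=0$, the second condition in \eqref{eq-H} follows from the first, and the theorem is false; see Section \ref{sec:two}.
\end{remark}

The map $\phi$ is the outlier map of the spiked population model \cite{BS}. The closest work that we know is by Li, Lin, Liu, Xie and Zhao \cite{LLLXZ}. They reduce the outliers of heavy-tailed sample correlation matrices to Gram blocks indexed by the components of a graph of large entries. Our outliers arise by a similar mechanism, but all entries of our vectors have the same modulus, and they are strongly dependent. For general isotropic vectors, Chafa\"i and Tikhomirov \cite{CT} proved convergence to $\lambda_\pm$ under tail conditions on projections. Tikhomirov \cite{Tikhomirov} bounded the norm up to constants under bounded marginal moments of some order above two, and we borrow from him the graph of large inner products. The hypotheses of \cite{CT,Tikhomirov} make $N|u^*Y|^2$ uniformly integrable. This fails for \eqref{eq-model}: for a suitable product vector $u$, this variable is a product of $k$ i.i.d.\ nonconstant factors of mean one. A different weakness of discrete base laws, in Khatri--Rao sketching, is pointed out in \cite{CEMT}.

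Our proof has two main steps. We first add the samples one at a time, as in \cite{SV,CT}, and show that a vector with no large overlap with the samples has Mar\v{c}enko--Pastur spectral measure. This produces the outliers, but does not exclude others. We then remove one component of the graph at a time. Away from the predicted outliers, the expected number of eigenvalues in an interval is at most a constant $\omega<1$ times the corresponding number for a slightly larger interval. Iteration shows that there are none.

Section \ref{sec:graph} studies the graph of overlaps. Section \ref{sec:isolated} carries out the first step. Section \ref{sec:outlier} carries out the second, and proves Theorems \ref{Thm-general} and \ref{Thm-spectrum}. Theorem \ref{Thm-moment} is proved in Section \ref{sec:moment}, and Corollary \ref{cor-signs} in Section \ref{sec:examples}.

Throughout, $N$ is large, $L=\log N$, and $C$ denotes constants independent of $N$. We write ``w.h.p.'' for ``with probability tending to one''.

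\section{Graph combinatorics}\label{sec:graph}

\subsection{The graph of overlaps}

Here and in Sections \ref{sec:isolated} and \ref{sec:outlier}, we assume only the hypotheses of Theorem \ref{Thm-general}. Put $\eps=N^{-\delta/8}$. For unit vectors, write $v\sim w$ if $|v^*w|>\eps$. By \eqref{eq-H} and Markov's inequality,
\begin{align}\label{eq-edge}
\bP(Y\sim v)\le\eps^4/N\qquad\text{for every unit vector }v.
\end{align}
Let $Y,Y_1,Y_2,\dots$ be i.i.d., let $\cF_t=\sigma(Y_1,\dots,Y_t)$, and let $M_t=\sum_{\alpha\le t}Y_\alpha Y_\alpha^*$. The \emph{clusters at time $t$} are the components of the graph defined by $\sim$ on $[t]$. If no time is mentioned, then $t=m$. For a set $S$ of indices, $U_S$ is the matrix with columns $Y_\alpha$, $\alpha\in S$. The eigenvalues of $G_S=U_S^*U_S$ lie in $[0,|S|]$. A unit vector $v$ is \emph{isolated at time $t$} if $v\not\sim Y_\alpha$ for all $\alpha\le t$. Set
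\begin{align*}
B_t=N\,\bE\big[YY^*\one\{Y\text{ is not isolated at time }t\}\,\big|\,\cF_t\big].
\end{align*}

\begin{lemma}\label{lem-apriori}
\begin{enumerate}[(1)]
\item If $|S|=r$ and $\alpha\in S$, then $\bP(S\text{ is connected}\mid Y_\alpha)\le r^{r-2}(\eps^4/N)^{r-1}$. For each $D$ there is $K$ such that, with probability at least $1-N^{-D}$, every cluster has at most $K$ elements.
\item With probability at least $1-e^{-L^3}$, we have $\|M_t\|\le L^3$ and $\|B_t\|\le\eps$ for all $t\le2m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Sum over spanning trees, and integrate out the leaves one by one using \eqref{eq-edge}. It follows that the expected number of connected sets of size $K+1$ is $O(N\eps^{4K})$.

(2) We use the matrix Chernoff inequality \cite{Tropp}. If $X_\alpha$ are independent positive semidefinite $N\times N$ matrices with $\|X_\alpha\|\le1$ and $\|\sum\bE X_\alpha\|\le u$, then $\bP(\|\sum X_\alpha\|\ge x)\le N(eu/x)^x$ for $x\ge eu$.

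Put $B(v)=N\bE[YY^*\one\{Y\sim v\}]$, so that $B_t\le\sum_{\alpha\le2m}B(Y_\alpha)$. By \eqref{eq-edge}, $\Tr B(v)\le\eps^4$ and $\bE B(Y_\alpha)\le\eps^4\Id/N$. Apply the inequality with $u=2m/N$ and $x=L^3$, once to $Y_\alpha Y_\alpha^*$ and once to $\eps^{-4}B(Y_\alpha)$.
\end{proof}

\subsection{Classification of clusters of tensor vectors}

In this subsection, Assumptions \ref{A1} and \ref{A2} hold.

\begin{lemma}\label{lem-fourth}
The vectors in \eqref{eq-model} satisfy \eqref{eq-H} for all sufficiently small $\delta>0$. Moreover, there is $\vartheta<1$ with $\gamma_{r+1}\le\vartheta\gamma_r$ for all $r$.
\end{lemma}

\begin{proof}
Isotropy is clear. For a unit vector $u\in\bC^n$, expansion gives
\begin{align*}
n^2\bE|u^*\y|^4&\le\sum_i|u_i|^4+(2+|\bE\xi^2|^2)\sum_{i\ne j}|u_i|^2|u_j|^2\\
&\le1+(1+|\bE\xi^2|^2)\frac{n-1}n=:n\vartheta.
\end{align*}
We have $\vartheta<1$ because $1+|\bE\xi^2|^2<n$. Now write $Y=\y\otimes Y'$ and $u=\sum_ie_i\otimes u_i$. Conditioning on $Y'$ and using Minkowski's inequality, we get
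\begin{align*}
\bE|u^*Y|^4\le\frac\vartheta n\,\bE\Big(\sum_i|u_i^*Y'|^2\Big)^2\le\frac\vartheta n\Big(\sum_i(\bE|u_i^*Y'|^4)^{1/2}\Big)^2.
\end{align*}
By induction, $\bE|u^*Y|^4\le(\vartheta/n)^k\|u\|^4$. Finally, $\y$ is parallel to a given unit vector $u$ with probability at most $\bE|u^*\y|^4\le\vartheta/n$. Hence $q_{r+1}\le\vartheta q_r/n$.
\end{proof}

\begin{lemma}\label{lem-upper}
Let $r\ge2$ and $\gamma>\gamma_r$. If $\delta$ is small enough, the expected number of connected $r$-element subsets of $[m]$ is $o(\gamma^k)$.
\end{lemma}

\begin{proof}
For $s>0$, Markov's inequality bounds this number by
\begin{align*}
m^r\eps^{-s(r-1)}\sum_T\Big(\bE\prod_{\{i,j\}\in T}|\y_i^*\y_j|^s\Big)^k,
\end{align*}
where $T$ runs over the trees on $[r]$ and the $\y_i$ are independent copies of $\y$. Each expectation tends to $q_r$ as $s\to\infty$. Fix $s$ so that all of them are below $\gamma/n^r$. Since $\eps^{-1}=n^{k\delta/8}$, the claim holds for small $\delta$.
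\end{proof}

\begin{lemma}\label{lem-lower}
Let $1\le r\le r_*$. Let $A$ be an $r\times r$ product \eqref{eq-products} with $j\ge1$ factors, or the all-ones matrix, in which case $j=0$. Suppose that $A$ is irreducible and that $k^j\gamma_r^k\to\infty$. For each $\rho>0$ there is $c'>0$ such that w.h.p.\ at least $c'k^j\gamma_r^k$ clusters have a Gram matrix unitarily equivalent to a matrix within $\rho$ of $A$. If $j=0$, these clusters can be taken parallel.
\end{lemma}

\begin{proof}
The Gram matrix of $r$ tensor vectors is the entrywise product of the Gram matrices of their $k$ tuples of factors. A parallel tuple of factors acts on this product by conjugation with a diagonal unitary matrix.

Choose small neighborhoods $O_1,\dots,O_j$ of the tuples defining $A_1,\dots,A_j$, containing no parallel tuple. Call an ordered $r$-tuple of distinct indices \emph{admissible} if, for some $l_1<\dots<l_j$, its $l_i$th tuple of factors lies in $O_i$ for each $i$, and all its other tuples of factors are parallel. An admissible tuple has a Gram matrix of the required form. It is connected for large $k$, because $A$ is irreducible. The number $X$ of admissible tuples satisfies
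\begin{align*}
\bE X=m(m-1)\cdots(m-r+1)\binom kjq_r^{k-j}\prod_{i=1}^j\bP\big((\y_1,\dots,\y_r)\in O_i\big)\asymp k^j\gamma_r^k.
\end{align*}

Condition on the vectors of one tuple. A second tuple that meets it and has $i$ new indices is connected with probability $O((\eps^4/N)^i)$, by \eqref{eq-edge}. There are $O(m^i)$ such tuples. So the expected number of intersecting admissible pairs with $i$ new indices is
\begin{align}\label{eq-pairs}
O(\eps^{4i})\,\bE X,\qquad0\le i<r.
\end{align}
Hence $\Var X=O(\bE X)$, and $X/\bE X\to1$ in probability. By \eqref{eq-edge} again, the expected number of admissible tuples that are not clusters is $O(\eps^4)\bE X$.
\end{proof}

\begin{proposition}\label{prop-clusters}
If $\delta$ is small enough, then $\dist_H(\Sigma(\Tcl),\Sigma(\Theta_k))\to0$ in probability. The limits of $\bP(Z_k=0)$ are as stated in Theorem \ref{Thm-spectrum}.
\end{proposition}

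\begin{proof}
By Lemma \ref{lem-upper} with $r=r_*+1$ and $\gamma=1$, w.h.p.\ every cluster has at most $r_*$ elements. On this event, discarding the parallel tuples of factors shows that $\Tcl\subset\Theta_k$. Also $r_*\in\Tcl$ on this event if $Z_k\ge1$.

Every nonzero $\theta\in\Theta^\circ$ is an eigenvalue of a matrix covered by Lemma \ref{lem-lower}. Indeed, a reducible product can be replaced by an irreducible principal block, from which parallel factors are discarded. In every case $r<r_*$ or $j\ge1$, so $k^j\gamma_r^k\to\infty$. Applying the lemma to a finite net of $\Theta^\circ$ gives $\dist_H(\Tcl\cup\{0\},\Theta_k)\to0$ in probability. Adding $0$ to $\Theta$ does not change $\Sigma(\Theta)$. Since $\phi(1\pm\sqrt c)=\lambda_\pm$, the map $\Sigma$ is uniformly continuous on subsets of $[0,r_*]$. This proves the first claim.

If $\gamma_{r_*}>1$, then $Z_k\ge1$ w.h.p.\ by Lemma \ref{lem-lower}. Suppose that $\gamma_{r_*}=1$. Then $\bE Z_k=\binom m{r_*}q_{r_*}^k\to c^{r_*}/r_*!$. Let $E_S$ be the event that the $r_*$-element set $S$ is parallel. The Chen--Stein bound \cite[Theorem 1]{AGG} gives
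\begin{align*}
|\bP(Z_k=0)-e^{-\bE Z_k}|\le\sum_{S\cap S'\ne\varnothing}\bP(E_S)\bP(E_{S'})+\sum_{S\cap S'\ne\varnothing,\ S\ne S'}\bP(E_S\cap E_{S'}).
\end{align*}
The first sum is $O(1/m)$. The second is $O(\eps^4)$, as in \eqref{eq-pairs}.
\end{proof}

\section{Moment calculation for isolated vectors}\label{sec:isolated}

The transform $g_s(z)=\int(z-x)^{-1}\mu_s(dx)$ satisfies the Mar\v{c}enko--Pastur equation
\begin{align}\label{eq-MP}
z=\frac1{g_s}+\frac s{1-g_s}.
\end{align}
Hence the probability measure $\hat\mu_s(dx)=x\mu_s(dx)/s$, with $\hat\mu_0=\delta_1$, has transform $g_s/(1-g_s)$. Write $(1-g_s)^{-1}=\sum_{i\ge0}\bar\kappa_i(s)z^{-i}$. Then $\bar\kappa_0=1$, and $\bar\kappa_{j+1}(s)$ is the $j$th moment of $\hat\mu_s$. Differentiating \eqref{eq-MP} gives $\partial_sg_s=-\partial_zg_s/(1-g_s)$, that is,
\begin{align}\label{eq-ODE}
\beta_\ell'(s)=\sum_{a+b+i=\ell-1}\bar\kappa_i(s)\beta_{a+b}(s),\qquad\ell\ge1.
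\end{align}

\begin{proposition}\label{prop-isolated}
Let $v,w$ be deterministic unit vectors, and let $\ell_0=\lfloor L^{2/3}\rfloor$. With probability at least $1-e^{-L^3/2}$, the following holds for all $t\le2m$ and $j\le\ell_0$. If $v$ is isolated at time $t$, then
\begin{align*}
|v^*M_t^jw-\beta_j(t/N)v^*w|\le\eps^{1/2},\qquad
|v^*(M_t+vv^*)^jv-\bar\kappa_{j+1}(t/N)|\le\eps^{1/2}.
\end{align*}
\end{proposition}

\begin{proof}
\textbf{Step 1.} We begin with two deterministic identities. Put $\Lambda=L^3+1$, and suppose that $\|M_t\|\le L^3$. We omit the argument $t/N$ of $\beta_j$ and $\bar\kappa_i$. For a unit vector $y$, let $F(z)=y^*(z-M_t)^{-1}y$ and $(1-F)^{-1}=\sum_i\kappa_i(y)z^{-i}$. The Sherman--Morrison formula gives $\kappa_{j+1}(y)=y^*(M_t+yy^*)^jy$ and
\begin{align}\label{eq-increment}
v^*\big((M_t+yy^*)^\ell-M_t^\ell\big)w=\sum_{a+b+i=\ell-1}\kappa_i(y)\,(v^*M_t^ay)\,(y^*M_t^bw).
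\end{align}
This sum has at most $\ell^2$ terms, and $\kappa_i(y),\bar\kappa_i,\beta_i\in[0,\Lambda^i]$. With $g=g_{t/N}$, we have $\frac1{1-F}-\frac1{1-g}=\frac{F-g}{(1-F)(1-g)}$. Comparing coefficients shows that
\begin{align}\label{eq-stability}
|y^*M_t^jy-\beta_j|\le\eta\Lambda^j\text{ for all }j<i
\quad\Longrightarrow\quad|\kappa_i(y)-\bar\kappa_i|\le i^2\eta\Lambda^i.
\end{align}

\medskip\noindent\textbf{Step 2.} We set up an induction on the degree. Put $\eta_\ell=L^{7\ell}\eps$. Call a pair $(v,w)$ \emph{$\ell$-bad at time $t$} if $v$ is isolated at time $t$ and
\begin{align*}
|v^*M_t^jw-\beta_jv^*w|>\eta_\ell\Lambda^j\qquad\text{for some }j\le\ell.
\end{align*}
Let $P_\ell$ be the supremum, over deterministic pairs of unit vectors, of the probability of being $\ell$-bad at some time $t\le2m$. Clearly $P_0=0$. We shall prove that
\begin{align}\label{eq-recursion}
P_\ell\le N^4P_{\ell-1}+2e^{-L^3},\qquad1\le\ell\le\ell_0.
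\end{align}
This gives $P_{\ell_0}\le2\ell_0N^{4\ell_0}e^{-L^3}$. Since $\eta_{\ell_0}\Lambda^{\ell_0+1}=N^{o(1)}\eps$, the first estimate of the proposition follows. The second follows from \eqref{eq-stability} for the pair $(v,v)$ and Lemma \ref{lem-apriori}(2).

Fix $\ell,v,w$, and write $\eta=\eta_{\ell-1}\ge\eps$. Let $\cX_t$ be the set of unit vectors $y$ such that $(v,y)$ or $(y,y)$ is $(\ell-1)$-bad at time $t$. This set is determined by $\cF_t$, so $\bP(Y_{t+1}\in\cX_t)\le2P_{\ell-1}$. Let $\cA_t\in\cF_t$ be the event that $v$ is isolated at time $t$ and
\begin{align*}
\|M_t\|\le L^3,\qquad\|B_t\|\le\eps,\qquad\bP(Y_{t+1}\in\cX_t\mid\cF_t)\le N^{-2}.
\end{align*}
Define the truncated increment
\begin{align*}
\Delta_t=v^*(M_{t+1}^\ell-M_t^\ell)w\;\one_{\cA_t}\one\{Y_{t+1}\notin\cX_t,\ Y_{t+1}\not\sim v\}.
\end{align*}

\medskip\noindent\textbf{Step 3.} We bound the fluctuations. Write $y=Y_{t+1}$ and $\bE_t=\bE[\,\cdot\mid\cF_t]$. If $\Delta_t\ne0$, then $|v^*M_t^ay|\le2\eta\Lambda^a$ for all $a<\ell$. Hence \eqref{eq-increment} and isotropy give
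\begin{align*}
|\Delta_t|\le L^2\eta\Lambda^\ell,\qquad\bE_t|\Delta_t|^2\le(L^2\eta\Lambda^\ell)^2/N.
\end{align*}
By Freedman's inequality \cite{Freedman}, a real martingale started at $0$, with increments bounded by $R$ and total conditional variance at most $V$, leaves $(-x,x)$ with probability at most $2\exp(-x^2/(2V+2Rx))$. Apply this to real and imaginary parts. Outside an event of probability $e^{-L^3}$,
\begin{align}\label{eq-martingale}
\max_{T\le2m}\Big|\sum_{t<T}(\Delta_t-\bE_t\Delta_t)\Big|\le L^6\eta\Lambda^\ell.
\end{align}

\medskip\noindent\textbf{Step 4.} We compute the drift. We claim that on $\cA_t$,
\begin{align}\label{eq-drift}
\bE_t\Delta_t=\frac1N\sum_{a+b+i=\ell-1}\bar\kappa_i\,v^*M_t^{a+b}w+O\Big(\frac{\ell^4\eta\Lambda^\ell}N\Big).
\end{align}
Consider one term of \eqref{eq-increment}, and put $X=(v^*M_t^ay)(y^*M_t^bw)$. Isotropy gives $\bE_tX=v^*M_t^{a+b}w/N$. By the Cauchy--Schwarz inequality,
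\begin{align*}
\bE_t|X|\le\frac{\Lambda^{a+b}}N,\qquad
\bE_t\big[|X|\one\{y\text{ is not isolated at time }t\}\big]\le\frac{\|B_t\|\Lambda^{a+b}}N.
\end{align*}
If $y\notin\cX_t$ is isolated, then $|\kappa_i(y)-\bar\kappa_i|\le\ell^2\eta\Lambda^i$ by \eqref{eq-stability}. For any $y$, this difference is at most $\Lambda^i$. So replacing $\kappa_i(y)$ by $\bar\kappa_i$ costs at most $(\ell^2\eta+\eps)\Lambda^\ell/N$. Removing the restrictions $y\notin\cX_t$ and $y\not\sim v$ then costs at most $(N^{-2}+\eps^4/N)\Lambda^\ell$. Summing over the terms proves \eqref{eq-drift}.

Now discard the exceptional events of Lemma \ref{lem-apriori}(2) and \eqref{eq-martingale}. Discard also the event that, for some $t$, the pair $(v,w)$ is $(\ell-1)$-bad, or $Y_{t+1}\in\cX_t$, or $\bP(Y_{t+1}\in\cX_t\mid\cF_t)>N^{-2}$. By Markov's inequality, the discarded probability is at most the right side of \eqref{eq-recursion}.

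On the remaining event, suppose that $v$ is isolated at time $T$. Then all indicators in $\Delta_t$ equal one for $t<T$, so $v^*M_T^\ell w=\sum_{t<T}\Delta_t$. In \eqref{eq-drift} we may replace $v^*M_t^{a+b}w$ by $\beta_{a+b}v^*w$. By \eqref{eq-ODE} and \eqref{eq-martingale},
\begin{align*}
v^*M_T^\ell w=\frac{v^*w}N\sum_{t<T}\beta_\ell'(t/N)+O(L^6\eta\Lambda^\ell).
\end{align*}
As $\beta_\ell'$ is nonnegative and nondecreasing, the Riemann sum differs from $\beta_\ell(T/N)$ by at most $\beta_\ell'(T/N)/N\le\ell^2\Lambda^\ell/N$. The total error is below $\eta_\ell\Lambda^\ell$. This proves \eqref{eq-recursion}.
\end{proof}

From now on $g=g_c$.

\begin{corollary}\label{cor-local}
Fix $K$. There is an event $\Omega$ with $\bP(\Omega^c)\le e^{-L^2}$ on which the following statements hold for large $N$, uniformly over $|t-m|\le L^3$ and over clusters $S$ at time $t$ with $|S|\le K$. Put $U=U_S$ and $H=M_t-UU^*$. Let $J\subset\bR$ be any fixed closed set disjoint from $\supp\mu_c$.
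\begin{enumerate}[(1)]
\item $U^*f(H)U=(\int f\,d\mu_c)G_S+o(1)$ for each fixed bounded continuous $f$.
\item $\|\one_J(H)U\|^2\le L^{-4}$.
\item Uniformly over $\lambda$ and closed sets $I$ with $[\lambda-L^{-3},\lambda+L^{-3}]\subset I\subset J$,
\begin{align*}
U^*\one_{I^c}(H)(\lambda-H)^{-1}U=g(\lambda)G_S+o(1).
\end{align*}
If $|S|=1$, this also holds with $M_t$ in place of $H$ and $g/(1-g)$ in place of $g$.
\end{enumerate}
\end{corollary}

\begin{proof}
For each set $S\subset[2m]$ with $|S|\le K$, condition on $U_S$. Apply Proposition \ref{prop-isolated} to the sample with $S$ deleted, taking for $v$ and $w$ any two columns of $U_S$. There are polynomially many choices, and $\Omega$ is the intersection of the resulting events.

If $S$ is a cluster, its vectors are isolated from the other samples. Let $x\in\bC^S$ be a unit vector, and let $\nu$ be the spectral measure of $H$ at $Ux$. On $\Omega$,
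\begin{align}\label{eq-nu}
\int u^j\,\nu(du)=\|Ux\|^2\beta_j(s)+O(\eps^{1/2}),\qquad j\le\ell_0,\quad s=\frac{t-|S|}N\to c.
\end{align}
Since $\mu_c$ has compact support, the method of moments gives (1). The convergence is uniform over families of functions that are relatively compact in the supremum norm.

For (2), choose a polynomial $P\ge0$ with $P\ge1$ on $J$ and $P\le1/2$ near $\supp\mu_c$. One can take $P(u)=P_0(u)^2+(u/A)^2$, with $A$ large and $P_0$ given by the Weierstrass theorem on $[-A,A]$. With $j=\lfloor\ell_0/\deg P\rfloor$, \eqref{eq-nu} gives
\begin{align*}
\nu(J)\le\int P^j\,d\nu\le K2^{-j}+C^{\ell_0}\eps^{1/2}\le L^{-4}.
\end{align*}

For (3), take a continuous $\chi:\bR\to[0,1]$ that equals one near $\supp\mu_c$ and has compact support disjoint from $J$. Part (1) applies uniformly to the functions $\chi(u)/(\lambda-u)$, $\lambda\in J$. Such a function differs from $\one_{I^c}(u)/(\lambda-u)$ by at most $L^3$, and the two agree on a fixed neighborhood of $\supp\mu_c$. By (2) for the complement of that neighborhood, the difference contributes at most $L^{-1}$.

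For the last assertion, repeat the argument with $\hat\mu_s$ and the second estimate of Proposition \ref{prop-isolated}.
\end{proof}

\section{Outlier calculation}\label{sec:outlier}

The function $\phi$ maps $(-\infty,1-\sqrt c)$ and $(1+\sqrt c,\infty)$ increasingly onto $(-\infty,\lambda_-)$ and $(\lambda_+,\infty)$. For real $x\notin\supp\mu_c$, put $\theta(x)=1/g(x)$. By \eqref{eq-MP}, $\phi(\theta(x))=x$. Since $g'<0$, we have $\phi'(\theta(x))>0$, that is, $|\theta(x)-1|>\sqrt c$. Thus $\theta(\cdot)$ is the inverse of these two branches. In particular, for $x\ge0$ outside the support, $g(x)>0$ unless $c>1$ and $x<\lambda_-$. A direct calculation gives
\begin{align}\label{eq-sign}
x-\frac c{(1-g(x))^2}=\theta(x)\Big(1-\frac c{(\theta(x)-1)^2}\Big).
\end{align}
So the left side has the sign of $g(x)$. This is the source of the contraction in the next two propositions.

Let $\cN_t(I)$ be the number of eigenvalues of $M_t$ in $I$, with multiplicity.

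\begin{proposition}\label{prop-count}
Fix $K\ge1$ and $\sigma>0$. Let $J\subset(0,\infty)\setminus\supp\mu_c$ be a closed interval, possibly unbounded, on which $g>0$. Let $I$ be a closed interval in the interior of $J$. Call a cluster $S$ \emph{resonant} if $|S|>K$, or if $G_S$ has an eigenvalue within $\sigma$ of $\theta(J)$. Let $\cR_t$ be the number of indices in resonant clusters at time $t$. Then for large $N$ and all $h\ge0$,
\begin{align*}
\bE\big[\cN_m(I)\one\{\cR_m\le h\}\big]\le Ch+e^{-L^{3/2}}.
\end{align*}
\end{proposition}

\begin{proof}
By \eqref{eq-sign}, $\omega:=\sup_{\lambda\in J}c\lambda^{-1}(1-g(\lambda))^{-2}<1$. For $0\le j\le\lceil L^2\rceil$, let $I_j\subset J$ be the closed $jL^{-3}$-neighborhood of $I$, and put
\begin{align*}
a_j=\max_{m-Kj\le t\le m}\bE\big[\cN_t(I_j)\one\{\cR_t\le h\}\big].
\end{align*}
Fix $j<\lceil L^2\rceil$ and $t$ in this range. Let $\psi$ run over an orthonormal eigenbasis of the spectral subspace of $M_t$ for $I_j$, with eigenvalues $\lambda_\psi$. Since $M_t$ is the sum of $U_SU_S^*$ over the clusters,
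\begin{align}\label{eq-count}
\cN_t(I_j)=\sum_S\sum_\psi\lambda_\psi^{-1}\|U_S^*\psi\|^2.
\end{align}
By Bessel's inequality, the resonant clusters contribute at most $\cR_t/\min J$.

Let $S$ be a nonresonant cluster. Put $U=U_S$, $H=M_t-UU^*$ and $Q_S=\one_{I_{j+1}}(H)$. With $\lambda=\lambda_\psi$, the eigenvalue equation is $(\lambda-H)\psi=UU^*\psi$. Solving it on the range of $\Id-Q_S$ gives
\begin{align}\label{eq-eigenvector}
U^*\psi=U^*Q_S\psi+U^*(\Id-Q_S)(\lambda-H)^{-1}U\,U^*\psi.
\end{align}
On $\Omega$, Corollary \ref{cor-local}(3) turns this into
\begin{align*}
\big(\Id-g(\lambda)G_S+o(1)\big)U^*\psi=U^*Q_S\psi.
\end{align*}
As $S$ is nonresonant, $\|(\Id-g(\lambda)G_S)^{-1}\|\le1+K/\sigma$. For a singleton, this inverse is $(1-g(\lambda))^{-1}$. Bessel's inequality now yields
\begin{align}\label{eq-one-cluster}
\sum_\psi\lambda_\psi^{-1}\|U_S^*\psi\|^2\le C_{|S|}\sum_{\alpha\in S}\|Q_SY_\alpha\|^2,
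\end{align}
where $C_1=(\omega+o(1))/c$ and $C_r=O(1)$ for $2\le r\le K$ are deterministic.

Now fix a set $S\subset[t]$ of size $r\le K$. Deleting a cluster leaves the other clusters unchanged. So if $S$ is a cluster and $\cR_t\le h$, then $S$ is connected, and the sample without $S$ has at most $h$ indices in resonant clusters. The latter event and $Q_S$ depend only on the samples outside $S$. By Lemma \ref{lem-apriori}(1) and isotropy, for $\alpha\in S$,
\begin{align*}
\bE\big[\|Q_SY_\alpha\|^2\one\{S\text{ is a cluster},\ \cR_t\le h\}\big]
\le r^{r-2}\Big(\frac{\eps^4}N\Big)^{r-1}\frac{a_{j+1}}N.
\end{align*}
Insert this into \eqref{eq-count} and \eqref{eq-one-cluster}. The singletons contribute at most $(\omega+o(1))a_{j+1}$. The sets with $r\ge2$ contribute $O(\eps^4)a_{j+1}$. Hence
\begin{align*}
a_j\le\frac{1+\omega}2\,a_{j+1}+\frac h{\min J}+Ne^{-L^2}.
\end{align*}
Iterate $\lceil L^2\rceil$ times, and use $a_{\lceil L^2\rceil}\le N$.
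\end{proof}

Where $g<0$, the sign in \eqref{eq-sign} is reversed. There we add samples instead of deleting them.

\begin{proposition}\label{prop-left}
If $c>1$ and $0\le x<\lambda_-$, then $\bE\cN_m((-\infty,x])\le e^{-L^{3/2}}$ for large $N$.
\end{proposition}

\begin{proof}
Fix $x'\in(x,\lambda_-)$. By \eqref{eq-sign}, $\omega:=x'(1-g(x'))^2/c<1$. For $j\le\lceil L^2\rceil$, put $I_j=(-\infty,x+jL^{-3}]$ and $a_j=\bE\cN_{m+j}(I_j)$. Fix $j<\lceil L^2\rceil$, and let
\begin{align*}
t=m+j,\qquad y=Y_{t+1},\qquad\Pi=\one_{I_j}(M_t),\qquad Q=\one_{I_{j+1}}(M_{t+1}).
\end{align*}
If $M_t\psi=\lambda\psi$ with $\lambda\in I_j$, then $(\lambda-M_{t+1})\psi=-yy^*\psi$. Suppose that $\Omega$ holds and that $y$ is isolated at time $t$. Arguing as in \eqref{eq-eigenvector}, with the last assertion of Corollary \ref{cor-local}, we get
\begin{align*}
\Big(1+\frac{g(\lambda)}{1-g(\lambda)}+o(1)\Big)y^*\psi=y^*Q\psi.
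\end{align*}
Since $1<1-g(\lambda)\le1-g(x')$, it follows that $\|\Pi y\|^2\le((1-g(x'))^2+o(1))\|Qy\|^2$.

By the definition of $B_t$,
\begin{align*}
\bE\big[\|\Pi y\|^2\one\{y\text{ is isolated at time }t\}\mid\cF_t\big]\ge(1-\|B_t\|)\,\cN_t(I_j)/N.
\end{align*}
By exchangeability, $\bE\|Qy\|^2=\bE\Tr(QM_{t+1})/(t+1)\le x'a_{j+1}/m$. With Lemma \ref{lem-apriori}(2), we obtain $a_j\le(\omega+o(1))a_{j+1}+CNe^{-L^2}$. Iterate as before.
\end{proof}

The next lemma shows that the predicted outliers are present.

\begin{lemma}\label{lem-exists}
Fix $K$ and $\rho>0$. On $\Omega$, for large $N$ and all $z>0$ with $\dist(z,\supp\mu_c)\ge\rho$,
\begin{align*}
\cN_m([z-\rho,z+\rho])\ge\frac{\rho^2}{5K(z+\rho)}\,\#\{\text{clusters }S:|S|\le K,\ \theta(z)\in\spec G_S\}.
\end{align*}
\end{lemma}

\begin{proof}
Let $S$ be such a cluster, and let $x$ be a unit vector with $g(z)G_Sx=x$. Put $U=U_S$, $H=M-UU^*$, $J=\{u:\dist(u,\supp\mu_c)\ge\rho/2\}$ and
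\begin{align*}
\psi=\one_{J^c}(H)(z-H)^{-1}Ux.
\end{align*}
Then $\|\psi\|^2\le4K/\rho^2$. By Corollary \ref{cor-local}, $(z-H)\psi=Ux+o(1)$ and $U^*\psi=x+o(1)$. Hence $(z-M)\psi=o(1)$.

Let $\Pi=\one_{[z-\rho,z+\rho]}(M)$. Then $\psi=\Pi\psi+o(1)$, so $\|U^*\Pi\psi\|=1+o(1)$ and $\|\Pi U\|^2\ge\rho^2/(5K)$. Finally, $(z+\rho)\Tr\Pi\ge\Tr(\Pi M)\ge\sum_S\|\Pi U_S\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm-general}]
Choose $K$ from Lemma \ref{lem-apriori}(1) with $D+1$ in place of $D$. We work on the event that $\Omega$ holds and all clusters have at most $K$ elements.

We first show that every eigenvalue is within $\rho$ of $\Sigma(\Tcl)$. Consider the set of $x\ge0$ with $\dist(x,\supp\mu_c)\ge\rho$. Proposition \ref{prop-left} handles the part where $g<0$. Divide the rest into finitely many closed intervals $I$, namely intervals of length at most $\rho/4$ and one half-line. Let $J$ be the closed $\rho/4$-neighborhood of $I$. We start the half-line so far out that $\theta(x)>K+1$ on its $J$.

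Take $\sigma\in(0,1)$ so small that every $u$ within $\sigma$ of $\theta(J)$ satisfies $|u-1|>\sqrt c$ and $\dist(\phi(u),J)\le\rho/4$. Apply Proposition \ref{prop-count} with $h=0$. Outside an event of probability $Ce^{-L^{3/2}}$, an eigenvalue in $I$ forces a resonant cluster. This is impossible for the half-line. For the other intervals, it gives a point of $\Sigma(\Tcl)$ within $\rho$ of the eigenvalue.

Conversely, by Lemma \ref{lem-exists}, each point of $\Sigma(\Tcl)$ at distance at least $\rho/2$ from $\supp\mu_c$ is within $\rho/2$ of $\spec M$. It remains to show that each point of $\supp\mu_c$ is within $\rho/2$ of $\spec M$. If $c<1$, then $0\in\spec M$ because $m<N$. A fixed open interval meeting $[\lambda_-,\lambda_+]$ contains $K+1$ disjoint open intervals of positive $\mu_c$-measure. By Corollary \ref{cor-local}(1), it contains at least $K+1$ eigenvalues of $M-U_SU_S^*$, for any cluster $S$. By interlacing, it contains an eigenvalue of $M$. A finite cover of $[\lambda_-,\lambda_+]$ completes the proof.
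\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm-spectrum}]
Combine Theorem \ref{Thm-general}, Lemma \ref{lem-fourth} and Proposition \ref{prop-clusters}. Since $\Theta_k\subset[0,r_*]$, the largest point of $\Sigma(\Theta_k)$ is $\bar\phi(r_*)$ when $Z_k\ge1$.
\end{proof}

\section{Asymptotic moment calculation}\label{sec:moment}

In this section, Assumptions \ref{A1} and \ref{A2} hold and $s=m/N$. We estimate separately the contributions of the outliers and of the bulk to $\Tr M^p$.

\begin{lemma}\label{lem-number}
Let $2\le r\le r_*$ and $\rho>0$. Then w.h.p.
\begin{align}\label{eq-number}
\cN_m\big([\bar\phi(r-1)+\rho,\infty)\big)\le(\gamma_r+\rho)^k.
\end{align}
If $r>1+\sqrt c$, there is $c'>0$ such that $\cN_m([\phi(r)-\rho,\infty))\ge c'\gamma_r^k$ with probability bounded away from zero for large $k$. If also $\gamma_r>1$, this holds w.h.p.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop-count} with $K=r-1$, $J=[\bar\phi(r-1)+\rho/2,\infty)$ and $h=(\gamma_r+\rho/2)^k$. For small $\sigma$, the resonant clusters are those with at least $r$ elements. Each of their indices lies in a connected $r$-element set. So for small $\delta$, Lemma \ref{lem-upper} gives $\cR_m\le h$ w.h.p. Markov's inequality yields \eqref{eq-number}.

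If $\gamma_r>1$, the lower bound follows from Lemma \ref{lem-lower} with $j=0$ and Lemma \ref{lem-exists}. If $\gamma_r=1$, then $r=r_*$, and it follows from Theorem \ref{Thm-spectrum}.
\end{proof}

\begin{lemma}\label{lem-rate}
There are $a,C>0$ such that w.h.p.\ $|N^{-1}\Tr M^j-\beta_j(s)|\le C^{j+1}N^{-a}$ for all $j\ge0$.
\end{lemma}

\begin{proof}
Fix $A>\bar\phi(r_*)+2$ with $A^2\ge16c$. Let $\operatorname{Im}z\ge A$, and put $R=(z-M_m)^{-1}$, $R'=(z-M_{m-1})^{-1}$, $y=Y_m$ and $q=y^*R'y$. Then $\|R'\|$, $|q|$ and $|g_s|$ are at most $1/A\le1/2$. Also $R-R'=R'yy^*R'/(1-q)$. For unit vectors $v,w$, \eqref{eq-H} gives
\begin{align*}
\bE|v^*(R-R')w|=O(N^{-1}),\qquad\bE|v^*(R-R')w|^2=O(N^{-1-\delta}).
\end{align*}
By the Efron--Stein inequality, $\Var(v^*Rw)\le m\bE|v^*(R-R')w|^2=O(N^{-\delta})$. Put $\zeta=\|\bE R-g_s\Id\|$. Then $\bE[|q-g_s|^2\mid y]^{1/2}\le\zeta+O(N^{-\delta/2})$.

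From $zR=\Id+MR$ we get $z\bE R=\Id+m\bE[yy^*R'/(1-q)]$. Using isotropy and \eqref{eq-MP}, we rewrite this as
\begin{align*}
\frac{\bE R}{g_s}=\Id+m\bE\Big[yy^*R'\frac{q-g_s}{(1-q)(1-g_s)}\Big]+O(N^{-1}).
\end{align*}
Tested against $v$ and $w$, the middle term is at most
\begin{align*}
4m\big(\bE|v^*y|^2|q-g_s|^2\big)^{1/2}\big(\bE|y^*R'w|^2\big)^{1/2}\le\frac{4s}A\big(\zeta+O(N^{-\delta/2})\big).
\end{align*}
Hence $\zeta\le4sA^{-2}\zeta+O(N^{-\delta/2})$, and so $\zeta=O(N^{-\delta/2})$.

Let $F(z)=N^{-1}\Tr R-g_s(z)$. We have shown that $\bE|F(z)|=O(N^{-\delta/2})$ on the circle $|z-3iA|=2A$. By Cauchy's formula and Markov's inequality, w.h.p.\ $|F|\le N^{-\delta/4}$ on the disc $|z-3iA|\le A$. By Theorem \ref{Thm-spectrum}, w.h.p.\ $F$ is holomorphic and bounded by $2$ on $\{|z|>A\}$. The three-circles theorem, applied along a fixed finite chain of discs, gives $|F|\le N^{-a}$ on $|z|=2A$ for some $a>0$. Integrate $z^jF(z)$ over this circle.
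\end{proof}

For each $\rho\in(0,1)$ there is $c_\rho>0$ such that, for large $k$ and all $p$,
\begin{align}\label{eq-beta}
c_\rho(\lambda_+-\rho)^p\le\beta_p(s)\le(\lambda_++\rho)^p.
\end{align}
Indeed, $\mu_s$ gives mass bounded below to $[\lambda_+-\rho,\lambda_++\rho]$, and no mass above it.

\begin{lemma}\label{lem-bulk}
Let $p/k\to d<\infty$, and let $\lambda_i$ be the eigenvalues of $M$. For all sufficiently small $\rho>0$,
\begin{align*}
\frac1{N\beta_p(s)}\sum_{\lambda_i\le\lambda_++\rho}\lambda_i^p\longrightarrow1\qquad\text{in probability}.
\end{align*}
\end{lemma}

\begin{proof}
Put $b=\lambda_++\rho$. W.h.p.\ $\|M\|\le\bar\phi(r_*)+1$, and the proportion of eigenvalues above $b$ is at most $N^{-a}$. After decreasing it, the exponent $a>0$ of Lemma \ref{lem-rate} works here for all small $\rho$. This follows from \eqref{eq-number} with $r=2$, since $\gamma_2<n$, or from Theorem \ref{Thm-spectrum} if $r_*=1$.

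We lower the degree by the method of Newman and Rivlin \cite{NR}. Let $T_j$ be the Chebyshev polynomials, and let $X$ be a sum of $p$ independent random signs. The recurrence for $T_j$ gives $x^p=\bE\,T_{|X|}(x)$. Put $\ell=\lceil\sigma k\rceil$ and $P(x)=\bE[T_{|X|}(x)\one\{|X|\le\ell\}]$. By Hoeffding's inequality, $|x^p-P(x)|\le2e^{-\ell^2/(2p)}$ on $[-1,1]$. The degree of $P$ is at most $\ell$, and the absolute values of its coefficients sum to at most $3^\ell$.

Apply Lemma \ref{lem-rate} to the monomials of $P(x/b)$, and subtract the contribution of the eigenvalues above $b$. We obtain w.h.p.
\begin{align*}
b^{-p}\Big|\frac1N\sum_{\lambda_i\le b}\lambda_i^p-\beta_p(s)\Big|\le4e^{-\ell^2/(2p)}+C^\ell N^{-a}.
\end{align*}
For a small fixed $\sigma$, the right side is at most $e^{-a'k}$, where $a'>0$ does not depend on $\rho$. By \eqref{eq-beta}, $b^pe^{-a'k}/\beta_p(s)\to0$ when $\rho$ is small.
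\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm-moment}]
By Theorem \ref{Thm-spectrum} and \eqref{eq-number}, for each $\rho>0$, w.h.p.
\begin{align}\label{eq-outlier-sum}
\sum_{\lambda_i>\lambda_++\rho}\lambda_i^p\le\sum_{r=2}^{r_*}(\gamma_r+\rho)^k(\bar\phi(r)+\rho)^p.
\end{align}
If $d<d_*$, then $\gamma_r\bar\phi(r)^d<n\lambda_+^d$ for $2\le r\le r_*$. For small $\rho$, the right side of \eqref{eq-outlier-sum} is therefore $o(N\beta_p(s))$, by \eqref{eq-beta}. Lemma \ref{lem-bulk} gives (1).

If $d>d_*$, then $\gamma_r\phi(r)^d>n\lambda_+^d$ for some $r$ with $1+\sqrt c<r\le r_*$. The lower bound in Lemma \ref{lem-number} and \eqref{eq-beta} give (2).

The upper bound in (3) follows from \eqref{eq-outlier-sum}, since the other eigenvalues contribute at most $N(\lambda_++\rho)^p$. For the lower bound, use Lemma \ref{lem-bulk} for $r=1$ and Lemma \ref{lem-number} for $r>1+\sqrt c$. The remaining terms of the maximum are smaller than the term with $r=1$.
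\end{proof}

\section{Applications to the spectrum}\label{sec:examples}

We now prove Corollary \ref{cor-signs}. For random signs, $\y$ spans one of $2^{n-1}$ equally likely lines, so
\begin{align*}
\gamma_r=n^r2^{-(n-1)(r-1)}.
\end{align*}

\subsection[The case n at least 7]{The case $n\ge7$}

Here $\xi$ may have any law allowed by Assumption \ref{A1}. A centered law on the unit circle has no atom of mass above $1/2$. For $\y$ to be parallel to a given vector, $\xi_2,\dots,\xi_n$ must take values determined by $\xi_1$. Hence $\gamma_2\le n^22^{1-n}<1$ and $r_*=1$. So $\spec M$ converges to $\supp\mu_c$, and $d_*=\infty$. The same holds for every $n\ge2$ if $\xi$ has no atoms, since then $q_2=0$. The next case shows that $7$ cannot be lowered.

\subsection[The cases n=5 and n=6]{The cases $n=5$ and $n=6$}

For random signs, $(\gamma_2,\gamma_3)$ equals $(25/16,125/256)$ and $(9/8,27/128)$, respectively. Thus $r_*=2$, and $\lambda_{\max}(M)\to\bar\phi(2)$. This is $2+2c>\lambda_+$ for $c<1$, and $\lambda_+$ otherwise. A $2\times2$ Gram matrix with overlap of modulus $x$ has eigenvalues $1\pm x$. So the limit of the spectrum is
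\begin{align*}
\supp\mu_c\cup\Big\{1+c\pm\Big(x+\frac cx\Big):\ x=\Big(1-\frac2n\Big)^i\Big(1-\frac4n\Big)^j>\sqrt c,\ \ i,j\in\{0,1,2,\dots\}\Big\}.
\end{align*}

\subsection[The case n=4]{The case $n=4$}

For random signs, $\gamma_3=1$, so $r_*=3$ and $\bP(Z_k=0)\to e^{-c^3/6}$. When $Z_k\ge1$, the largest point of $\Sigma(\Theta_k)$ is $\bar\phi(3)$. This is $3+3c/2$ for $c<4$, and $\lambda_+$ otherwise.

In a non-parallel triple, some vector is parallel to neither of the others. Its overlaps with them have modulus at most $1/2$. So, after a permutation, the moduli of the entries of any $3\times3$ product \eqref{eq-products} are bounded by the entries of
\begin{align*}
\begin{pmatrix}1&1&1/2\\1&1&1/2\\1/2&1/2&1\end{pmatrix}.
\end{align*}
This matrix has norm $(3+\sqrt3)/2>2$. It is itself the Gram matrix of $(v,v,w)$, with $v=(1,1,1,1)/2$ and $w=(1,1,1,-1)/2$. Hence $\max\Theta^\circ=(3+\sqrt3)/2$, which gives the second value in Corollary \ref{cor-signs}. For $c=1$, the two possible limits are $9/2$ and $3(1+\sqrt3)/2$. Both exceed $\lambda_+=4$.

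\subsection[The case n=3]{The case $n=3$}

For random signs, $\gamma_3=27/16$, $\gamma_4=81/64$ and $\gamma_5=243/256$. Thus $r_*=4$, and $\lambda_{\max}(M)\to\bar\phi(4)$. This is $4+4c/3$ for $c<9$, and $\lambda_+$ otherwise. For $c=1$,
\begin{align*}
d_*=\min\Big\{\frac{\log(16/9)}{\log(9/8)},\ \frac{\log(64/27)}{\log(4/3)}\Big\}=3.
\end{align*}
So for $m=3^k$, the $p$th moment is asymptotic in probability to the $p$th Catalan number if $p/k\to d<3$. If $p/k\to d\in(3,\infty)$, then w.h.p.\ it is larger by a factor exponential in $k$. This completes the proof of Corollary \ref{cor-signs}.

\subsection[The excluded case]{The excluded case}\label{sec:two}

Let $n=2$, and let $\xi$ be a multiple of a random sign. Up to a phase, $Y_\alpha$ is then uniform on an orthonormal basis of $\bC^N$. The eigenvalues of $M$ are the occupancy numbers of $m$ balls in $N$ boxes. Their empirical law tends to the Poisson law of mean $c$, whose fourth moment is $\beta_4(c)+c^2$. The spectrum consists of integers, so it does not approximate $[\lambda_-,\lambda_+]$. Hence this case cannot be added to Assumption \ref{A1}, and $\delta=0$ cannot be allowed in Theorem \ref{Thm-general}.

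\begin{thebibliography}{99}\small

\bibitem{AHH} A. Ambainis, A. W. Harrow and M. B. Hastings, Random tensor theory: extending random matrix theory to mixtures of random product states, \emph{Comm. Math. Phys.} 310 (2012), 25--74.

\bibitem{AGG} R. Arratia, L. Goldstein and L. Gordon, Two moments suffice for Poisson approximations: the Chen--Stein method, \emph{Ann. Probab.} 17 (1989), 9--25.

\bibitem{BY} Z. D. Bai and Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, \emph{Ann. Probab.} 21 (1993), 1275--1294.

\bibitem{BS} J. Baik and J. W. Silverstein, Eigenvalues of large sample covariance matrices of spiked population models, \emph{J. Multivariate Anal.} 97 (2006), 1382--1408.

\bibitem{CEMT} C. Cama\~no, E. N. Epperly, R. A. Meyer and J. A. Tropp, Faster linear algebra algorithms with structured random matrices, arXiv:2508.21189.

\bibitem{CT} D. Chafa\"i and K. Tikhomirov, On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence, \emph{Probab. Theory Related Fields} 170 (2018), 847--889.

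\bibitem{CYY} B. Collins, J. Yao and W. Yuan, On spectral distribution of sample covariance matrices from large dimensional and large $k$-fold tensor products, \emph{Electron. J. Probab.} 27 (2022), no. 102.

\bibitem{Freedman} D. A. Freedman, On tail probabilities for martingales, \emph{Ann. Probab.} 3 (1975), 100--118.

\bibitem{LLLXZ} Y. Li, Z. Lin, Y. Liu, J. Xie and H. Zhao, Staircase phase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices, arXiv:2610.06731.

\bibitem{Lytova} A. Lytova, Central limit theorem for linear eigenvalue statistics for a tensor product version of sample covariance matrices, \emph{J. Theoret. Probab.} 31 (2018), 1024--1057.

\bibitem{NR} D. J. Newman and T. J. Rivlin, Approximation of monomials by lower degree polynomials, \emph{Aequationes Math.} 14 (1976), 451--455.

\bibitem{SV} N. Srivastava and R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments, \emph{Ann. Probab.} 41 (2013), 3081--3111.

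\bibitem{Tikhomirov} K. Tikhomirov, Sample covariance matrices of heavy-tailed distributions, \emph{Int. Math. Res. Not.} (2018), 6254--6289.

\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012), 389--434.

\bibitem{YBK} Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah, On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, \emph{Probab. Theory Related Fields} 78 (1988), 509--521.

\bibitem{Yuan2024} W. Yuan, On spectrum of sample covariance matrices from large tensor vectors, arXiv:2306.05834.

\bibitem{Yuan2026} W. Yuan, Limiting moments of sample covariance matrices from large fold tensor vectors, arXiv:2610.33687.

\end{thebibliography}

\end{document}
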